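\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Short Proofs for a Heat Equation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players act on a linear heat equation through controls bounded in norm, and each wants the
final state to be close in $L^2$ to a target. Wang, Yang and Yu proved that this game has a Nash
equilibrium and that, the targets being distinct, at least one control in every equilibrium is
bang-bang. We give short proofs of both theorems. They use neither a fixed point theorem nor a
pointwise maximum principle.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$, $d\geq 1$, be a bounded connected open set of class $C^2$, and let
$T>0$. Fix two disjoint nonempty open sets $\omega_1,\omega_2\subset\Omega$, and write $\chi_\omega$
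for the characteristic function of a set $\omega$. Given $a\in L^\infty(\Omega\times(0,T))$ and
$y_0\in L^2(\Omega)$, we study the system
\begin{equation}\label{state}
\left\{
\begin{array}{lll}
\partial_t y-\Delta y+a(x,t)y=\chi_{\omega_1}u_1+\chi_{\omega_2}u_2&\mbox{in}&\Omega\times (0,T),\\
y=0&\mbox{on}&\partial\Omega\times (0,T),\\
y(0)=y_0&\mbox{in}&\Omega.
\end{array}\right.
\end{equation}
Its solution for $u_1,u_2\in L^2(0,T;L^2(\Omega))$ is written $y(\cdot;u_1,u_2)\in C([0,T];L^2(\Omega))$.
All functions are real valued, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and the
inner product of $L^2(\Omega)$.

Player $i\in\{1,2\}$ has a bound $M_i>0$ and a target $y_i\in L^2(\Omega)$, with $y_1\neq y_2$.
The admissible set and the cost of this player are
\begin{gather*}
\mathcal U_i\triangleq\{u\in L^\infty(0,T;L^2(\Omega)):\|u(t)\|\leq M_i\ \mbox{for a.e.}\ t\in(0,T)\},\\
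J_i(u_1,u_2)\triangleq\|y(T;u_1,u_2)-y_i\|.
\end{gather*}
Wang, Yang and Yu \cite{WYY} posed the following problem.

\medskip
{\bf(P)}\; Find $(u_1^*,u_2^*)\in\mathcal U_1\times\mathcal U_2$ such that
\begin{align}
J_1(u_1^*,u_2^*)&\leq J_1(u_1,u_2^*)\quad\mbox{for all}\ u_1\in\mathcal U_1,\label{nash1}\\
J_2(u_1^*,u_2^*)&\leq J_2(u_1^*,u_2)\quad\mbox{for all}\ u_2\in\mathcal U_2.\label{nash2}
\end{align}
Such a pair is a Nash equilibrium: neither player gains by changing control alone. We reprove the
two main results of \cite{WYY} under their original hypotheses, which are those listed above.
The first concerns existence.

\begin{Theorem}\label{existence}
There is a pair $(u_1^*,u_2^*)\in\mathcal U_1\times\mathcal U_2$ satisfying \eqref{nash1} and \eqref{nash2}.
\end{Theorem}

The proof in \cite{WYY} follows Nash \cite{Nash}. It applies a Kakutani type theorem in a locally
convex space to the best response map, whose graph is shown to be closed by parabolic regularity
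and compactness. Kakutani type theorems were later used for degenerate parabolic equations in
\cite{LWYZ}. We use instead the fact that the game with costs $J_1^2,J_2^2$ is a potential game in
the sense of Monderer and Shapley \cite{MS}.

Reducing a game governed by a linear equation to a single minimization problem is a known idea
(see, for instance, \cite{HSK} and \cite{Ramos}). The closest work is that of Ramos
\cite[Theorems 2 and 3]{Ramos}, and our functional \eqref{potential} is, up to a constant, his
functional without the control costs and running costs. He treats unconstrained controls with
positive quadratic costs. He solves the optimality system by the Lax--Milgram theorem and then
identifies the solution as a minimizer. That argument needs a coercivity which {\bf(P)} lacks.
Here we minimize first, and one algebraic identity shows that the minimizer is an equilibrium.
No optimality system is needed, and all that is used about \eqref{state} is that the final state is
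a continuous affine function of the controls.

\medskip
The second result is the bang-bang property.

\begin{Theorem}\label{bangbang}
For every Nash equilibrium $(u_1^*,u_2^*)$ of {\bf(P)}, there is $i\in\{1,2\}$ such that
\begin{equation*}
\|u_i^*(t)\|=M_i\quad\mbox{for a.e.}\ t\in(0,T).
\end{equation*}
\end{Theorem}

In \cite{WYY}, a pointwise maximum principle is derived from needle variations, Lebesgue points and
a countable dense set of control values. It is then combined with unique continuation at one time
\cite{PWZ} and backward uniqueness \cite{BT}. We replace the whole derivation of the maximum
principle by one explicit variation: the adjoint state multiplied by the unused margin
$M_i-\|u_i^*(t)\|$. The general idea of spending such a margin is familiar from time optimal control
(see \cite{Fattorini} and \cite{Wang}). We need the same uniqueness property as \cite{WYY}. It is
quoted there, and it could be quoted here. We include a proof, so that the paper depends only on
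textbook functional analysis and the standard $L^2$ theory of parabolic equations.

Sections 2 and 3 prove Theorems \ref{existence} and \ref{bangbang}. The appendix proves the
uniqueness property.

\section{Existence of Nash equilibrium}

We need only the basic existence theorem of convex minimization (see \cite[Corollary 3.23]{Brezis}).

\begin{Lemma}\label{direct}
A continuous convex real function on a nonempty, bounded, closed and convex subset of a Hilbert
space attains its minimum.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{existence}]
Put $\bar y\triangleq y(T;0,0)$. By linearity and the energy estimate for \eqref{state},
\begin{equation}\label{affine}
y(T;u_1,u_2)=\bar y+L_1u_1+L_2u_2,
\end{equation}
where $L_1,L_2:L^2(0,T;L^2(\Omega))\to L^2(\Omega)$ are bounded linear operators. Hence
\begin{equation}\label{potential}
F(u_1,u_2)\triangleq\|y(T;u_1,u_2)\|^2-2\langle y_1,L_1u_1\rangle-2\langle y_2,L_2u_2\rangle
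\end{equation}
is continuous and convex on the Hilbert space $(L^2(0,T;L^2(\Omega)))^2$. In this space
$\mathcal U_1\times\mathcal U_2$ is nonempty, bounded and convex. It is also closed, because a
convergent sequence has a subsequence converging for a.e.\ $t$. By Lemma \ref{direct}, $F$ has a
minimizer $(u_1^*,u_2^*)$ on $\mathcal U_1\times\mathcal U_2$.

Let $\{i,j\}=\{1,2\}$. Expanding $J_i^2$ and using \eqref{affine}, we find
\begin{equation*}
J_i(u_1,u_2)^2-F(u_1,u_2)=\|y_i\|^2-2\langle y_i,\bar y\rangle+2\langle y_j-y_i,L_ju_j\rangle.
\end{equation*}
The right-hand side does not depend on $u_i$. With $u_j=u_j^*$ fixed, $u_i^*$ minimizes $F$ over
$\mathcal U_i$, and so it also minimizes $J_i$. This gives \eqref{nash1} and \eqref{nash2}.
\end{proof}

\section{Bang-bang property}

For $\varphi_T\in L^2(\Omega)$, let $\varphi\in C([0,T];L^2(\Omega))$ solve the adjoint equation
\begin{equation}\label{adjoint}
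\left\{
\begin{array}{lll}
\partial_t\varphi+\Delta\varphi=a(x,t)\varphi&\mbox{in}&\Omega\times(0,T),\\
\varphi=0&\mbox{on}&\partial\Omega\times(0,T),\\
\varphi(T)=\varphi_T&\mbox{in}&\Omega.
\end{array}\right.
\end{equation}
Note that $L_iv=z(T)$, where $\partial_tz-\Delta z+az=\chi_{\omega_i}v$ with zero initial and boundary
data. Integrating $\frac{\mathrm d}{\mathrm dt}\langle\varphi,z\rangle=\langle\varphi,\chi_{\omega_i}v\rangle$
over $(0,T)$ gives
\begin{equation}\label{duality}
\langle\varphi_T,L_iv\rangle=\int_0^T\langle\chi_{\omega_i}\varphi(t),v(t)\rangle\,\mathrm dt.
\end{equation}
The next lemma is the known uniqueness property (see \cite{BT} and \cite{PWZ}) proved in the appendix.

\begin{Lemma}\label{uc}
If $\varphi_T\neq0$, then $\chi_\omega\varphi(t)\neq0$ for every $t\in(0,T)$ and every nonempty open
set $\omega\subset\Omega$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{bangbang}]
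Since $y_1\neq y_2$, we can choose $i$ with $\varphi_T\triangleq y_i-y(T;u_1^*,u_2^*)\neq0$.
Let $\varphi$ solve \eqref{adjoint}, and set
\begin{equation*}
m(t)\triangleq M_i-\|u_i^*(t)\|\geq0,\qquad v(t)\triangleq m(t)\varphi(t).
\end{equation*}
If $0<\varepsilon\leq1/\max_{t\in[0,T]}\|\varphi(t)\|$, then $u_i^*+\varepsilon v\in\mathcal U_i$ by the
triangle inequality. Player $i$ cannot gain by switching to this control, so
\begin{equation*}
\|\varphi_T\|^2\leq\|\varphi_T-\varepsilon L_iv\|^2,\quad\mbox{that is,}\quad
2\langle\varphi_T,L_iv\rangle\leq\varepsilon\|L_iv\|^2.
\end{equation*}
Letting $\varepsilon\to0$ and using \eqref{duality}, we obtain
\begin{equation*}
\int_0^Tm(t)\,\|\chi_{\omega_i}\varphi(t)\|^2\,\mathrm dt\leq0.
\end{equation*}
The first factor is nonnegative and, by Lemma \ref{uc}, the second is positive on $(0,T)$.
Therefore $m(t)=0$ for a.e.\ $t\in(0,T)$.
\end{proof}

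\appendix
\section{Unique continuation at one time}

We prove Lemma \ref{uc} by a qualitative form of the frequency function method of \cite{Poon},
\cite{EFV} and \cite{PWZ}, written in self-similar variables as in \cite{Chen} and \cite{WZ}.
Since no explicit constant is wanted, continuity in time is enough to control the cut-off error.
Both backward uniqueness and propagation in space then follow from the classical estimate below
(compare \cite{BT}).

\begin{Lemma}\label{lower}
Let $A$ be a nonnegative self-adjoint operator on a real Hilbert space $H$. Suppose that
$W\in H^1(0,\ell;H)\cap L^2(0,\ell;D(A))$, that $W(0)\neq0$, and that
$\|W'+AW\|_H\leq b\|W\|_H$ a.e., where $0\leq b\in L^2(0,\ell)$. Put
$N\triangleq\|A^{1/2}W\|_H^2/\|W\|_H^2$ wherever $W\neq0$. Then
\begin{equation*}
\|W(\ell)\|_H\geq\|W(0)\|_H\exp\Big(-\ell N(0)-\frac{\ell}{2}\int_0^\ell b^2\,\mathrm d\tau
-\int_0^\ell b\,\mathrm d\tau\Big).
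\end{equation*}
\end{Lemma}

\begin{proof}
The functions $\|W\|_H^2$ and $\|A^{1/2}W\|_H^2$ are absolutely continuous, with derivatives
$2\langle W,W'\rangle_H$ and $2\langle AW,W'\rangle_H$. We work on the largest interval starting at $0$
on which $W\neq0$. Put $g\triangleq W'+AW$ and $Z\triangleq AW-NW$. Since $Z$ is orthogonal to $W$,
\begin{equation*}
N'=\frac{2\langle Z,W'\rangle_H}{\|W\|_H^2}
=\frac{2\langle Z,g\rangle_H-2\|Z\|_H^2}{\|W\|_H^2}
\leq\frac{\|g\|_H^2}{2\|W\|_H^2}\leq\frac{b^2}{2}.
\end{equation*}
Consequently,
\begin{equation*}
(\log\|W\|_H)'=-N+\frac{\langle g,W\rangle_H}{\|W\|_H^2}
\geq-N(0)-\frac12\int_0^\ell b^2\,\mathrm d\tau-b.
\end{equation*}
Integration shows that $W$ cannot reach $0$ in $[0,\ell]$, and gives the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{uc}]
The function $(T-t)\varphi$ solves the adjoint heat equation with zero final value and a source in
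$L^2$. By the $L^2$ theory (see \cite{Evans}), for each $T'\in(0,T)$,
\begin{equation}\label{regularity}
\varphi\in H^1(0,T';L^2(\Omega))\cap L^2(0,T';H^2(\Omega))\cap C([0,T'];H_0^1(\Omega)).
\end{equation}
We fix $t_0\in(0,T)$ and proceed in three steps.

\medskip
Step 1. We show that $\varphi(t_0)\neq0$.

By continuity, $\varphi(T')\neq0$ for some $T'\in(t_0,T)$. Apply Lemma \ref{lower} to
$W(\tau)=\varphi(T'-\tau)$, with $H=L^2(\Omega)$, $A=-\Delta$ under the Dirichlet condition,
$b=\|a\|_\infty$ and $\ell=T'-t_0$.

\medskip
Step 2. Let $B$ be an open ball with $\overline B\subset\Omega$. We show that if $\varphi(t_0)$ vanishes
near the center of $B$, then it vanishes on $B$.

Take the center as the origin. Suppose that $\varphi(t_0)$ vanishes for $|x|<r$ but not on all of $B$.
Choose $\eta\in C_c^\infty(\Omega)$ with $\eta=1$ on $B$, and extend $w\triangleq\eta\varphi$ by zero to
$\mathbb R^d$. Then
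\begin{equation*}
\partial_tw+\Delta w=aw+h,\qquad h\triangleq2\nabla\eta\cdot\nabla\varphi+\varphi\Delta\eta.
\end{equation*}
By \eqref{regularity}, there is $\delta\in(0,T-t_0)$ such that, on $[t_0,t_0+\delta]$, the norm
$\|w(t)\|_{L^2(B)}$ has a positive lower bound and $\|h(t)\|$ is bounded. Thus
$\|h(t)\|\leq C_0\|w(t)\|_{L^2(B)}$ on this interval, for some constant $C_0$. For $s>0$, put
\begin{equation*}
[f]_s^2\triangleq s^{-d/2}\int_{\mathbb R^d}|f(x)|^2e^{-|x|^2/(4s)}\,\mathrm dx.
\end{equation*}
The function $h$ vanishes on $B$, and the weight is larger at any point of $B$ than at any point outside.
Hence $[h(t)]_s\leq C_0[w(t)]_s$. With $C_1\triangleq C_0+\|a\|_\infty$, we get, for a.e.\
$t\in(t_0,t_0+\delta)$,
\begin{equation}\label{weighted}
[\partial_tw(t)+\Delta w(t)]_s\leq C_1[w(t)]_s\quad\mbox{for all}\ s>0.
\end{equation}

Now take $H=L^2(\mathbb R^d;e^{-|\xi|^2/4}\mathrm d\xi)$, and let $A=-\Delta+\frac12\xi\cdot\nabla$ be the
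nonnegative self-adjoint operator of the form $\|\nabla f\|_H^2$. Its domain contains all compactly
supported $H^2$ functions. For $\lambda\in(0,\delta)$ and
$0\leq\tau\leq\ell\triangleq\log(1+\delta/\lambda)$, set
\begin{equation*}
s=(\delta+\lambda)e^{-\tau},\qquad t=t_0+s-\lambda,\qquad W(\xi,\tau)=w(\sqrt s\,\xi,t).
\end{equation*}
As $\tau$ runs from $0$ to $\ell$, the pair $(s,t)$ runs from $(\delta+\lambda,t_0+\delta)$ to
$(\lambda,t_0)$. Since $\eta$ has compact support, \eqref{regularity} gives $W$ the regularity required
in Lemma \ref{lower}. Moreover,
\begin{equation*}
\|W(\tau)\|_H=[w(t)]_s,\qquad W'+AW=-s\,(\partial_tw+\Delta w)(\sqrt s\,\xi,t).
\end{equation*}
By \eqref{weighted}, that lemma applies with $b(\tau)=2C_1\delta e^{-\tau}$. The integrals of $b$ and $b^2$
are bounded independently of $\lambda$. Since $w(t_0+\delta)$ is a fixed nonzero $H^1$ function and
$\delta<\delta+\lambda<2\delta$, we also have an upper bound for $N(0)$ and a positive lower bound for
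$\|W(0)\|_H$, both independent of $\lambda$. As $e^{-\ell}\geq\lambda/(2\delta)$, there are $c,K>0$
such that
\begin{equation*}
[w(t_0)]_\lambda=\|W(\ell)\|_H\geq c\lambda^K\quad\mbox{for all}\ \lambda\in(0,\delta).
\end{equation*}
But $w(t_0)$ vanishes for $|x|<r$, so
$[w(t_0)]_\lambda\leq\lambda^{-d/4}e^{-r^2/(8\lambda)}\|w(t_0)\|$. These two bounds contradict each other
as $\lambda\to0$.

\medskip
Step 3. We conclude by connectedness.

Let $O$ be the largest open subset of $\Omega$ on which $\varphi(t_0)=0$ a.e. Given
$x\in\Omega\cap\overline O$, choose $R>0$ with $B(x,3R)\subset\Omega$, and a point $x_0\in O\cap B(x,R)$.
By Step 2, $x\in B(x_0,R)\subset O$. So $O$ is both open and closed in $\Omega$. By Step 1,
$O\neq\Omega$. Hence $O$ is empty, which proves the lemma.
\end{proof}

\end{document}
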